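\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}

\def\mop{\underset{\mu_{12},\:\mu_{21}}{\longleftrightarrow}}
\def\ch{\mathsf{c}}
\def\Dc{\mathcal{D}_{\mathsf{c}}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\bS{\mathbf{S}}
\def\bU{\mathbf{U}}

\begin{document}

\title{A Sharp Bound on Reversals of the Mutual Information Ordering of Finite-State Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckford showed that breaking the state chain of a finite-state Markov channel cannot increase mutual information under iid inputs, and he left general inputs open. We determine how much of this ordering survives when both channels receive the same dependent input. For a finite input alphabet and a steady-state chain that is independent of the input, we prove that $\beta^2\leq\alpha(\beta+\Delta)$. Here $\alpha$ and $\beta$ are the mutual informations of the original and degraded channels, and $\Delta$ is the total correlation of the input. With binary inputs, the degraded channel is therefore ahead by at most $1/4$ bit per channel use, and its information rate is at most the square root of the original rate. A construction with two-state channels shows that these bounds are best possible. For stationary inputs, our inequality and the trivial entropy constraint describe exactly the closure of the set of attainable rate triples $(\alpha,\beta,\Delta)$.
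\end{abstract}

\section{Introduction}

In a finite-state Markov channel, a hidden Markov chain decides which memoryless channel acts on each input letter \cite{gol96}.

Information rates of these channels rarely have closed forms, so it is useful to compare two channels without evaluating either one. Such comparisons descend from Shannon's partial ordering \cite{sha58}. For channels with memory, they were developed by Mushkin and Bar-David \cite{mus89}, and under LDPC decoding by Eckford, Kschischang and Pasupathy \cite{ekp07}. In \cite{eck}, Eckford associated with a channel $\ch$ a family $\Dc$ of degraded channels, obtained by restarting the state chain at hidden times and adding noise. He proved that under an iid input no member of $\Dc$ has a larger information rate than $\ch$, and he posed the extension to general inputs as an open problem.

For a fixed dependent input, the ordering can be reversed. Restarting the chain provides diversity, whose value to a fixed code is familiar from block fading \cite{kno00}. The question is how large the reversal can be. Let $\alpha$ and $\beta$ be the information rates of $\ch$ and of $\ch'\in\Dc$ under one stationary input, and let $\Delta$ be the marginal entropy of that input minus its entropy rate. This paper gives the following answer for finite input alphabets.
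\begin{itemize}
\item We always have $\beta^2\leq\alpha(\beta+\Delta)$. The same inequality holds at every block length, for every input distribution (Theorem \ref{thm:bound}). The case $\Delta=0$ is the theorem of \cite{eck}.
\item For binary inputs, it follows that $\beta\leq\sqrt{\alpha}$ and $\beta\leq\alpha+1/4$, whatever the numbers of states.
\item Every triple allowed by the inequality and the alphabet size can be approached with a two-state channel, one application of the mixing operator of \cite{eck}, and Markov inputs of growing order (Theorem \ref{thm:region}).
\end{itemize}

The closest earlier bound in these parameters that we know of is $\beta-\alpha\leq\Delta$. It follows from standard single-letterization, as used by Wyner and Ziv for sources with memory \cite{wyn71}, and it says nothing about $\alpha$ once $\Delta\geq\beta$. Our inequality replaces the resulting estimate $\min(\beta,\Delta)$ for $\beta-\alpha$ by the optimal one, $\beta\Delta/(\beta+\Delta)$. The rate-loss arguments of Ziv \cite{ziv85} and Zamir \cite{zam96} bound a related gap for additive noise by a constant depending on the noise. For erasures of a fixed probability, with a restart after every letter, our inequality can be deduced from Shearer's lemma \cite{chu86}. Dependent and independent noise on parallel channels are also compared in \cite{max68,kon05}.

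The main tool is an information inequality (Lemma \ref{lem:quadratic}) that compares a product channel with any channel having the same marginals. To our knowledge it is new. Its proof reveals side information to weaken the dependence in the input, as in the wringing and pinning methods \cite{ahl82,rag12,eld18}. We choose the side information by optimizing the information bottleneck functional \cite{tis99}, and we use its connection with strong data processing \cite{ana13}. The sharp constant comes from repeating the optimization along a slowly decreasing sequence of slopes, in the manner of a Harder--Narasimhan filtration \cite{har75}.

Section \ref{sec:model} gives the channel model, and Section \ref{sec:degrading} recalls the degraded families and introduces our example. Section \ref{sec:result} states, proves and discusses the two theorems. The lemmas are proved in the Appendix.

\section{Model}
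\label{sec:model}

Random variables are written in upper case and vectors in bold, with $\bX_i^j=(X_i,\ldots,X_j)$. Logarithms are to base 2.

A {\em Markov channel} $\ch$ has a finite input alphabet $\mathcal{X}$ of size $q\geq2$, a discrete or continuous output alphabet, and a finite state set $\mathcal{S}$. The states $S_1,S_2,\ldots$ form an irreducible aperiodic Markov chain with transition matrix $\mathbf{P}$. This chain is in steady state and is independent of the input. The output law is
\begin{equation}
\label{eqn:model}
f(\mathbf{y}\mid\mathbf{x})=\sum_{\mathbf{s}}p(\mathbf{s})\prod_{t=1}^n f(y_t\mid s_t,x_t).
\end{equation}

We will use the following consequence of (\ref{eqn:model}). Given the whole input, the outputs on an interval have the law that they would have if only the inputs on that interval were sent through a fresh copy of $\ch$.

\section{Degrading Markov channels}
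\label{sec:degrading}

\subsection{Mixing operator}

For $0<\mu_{12},\mu_{21}<1$, the channel $\ch_1\mop\ch_2$ of \cite{ekp07,eck} has as its states the disjoint union of the states of $\ch_1$ and $\ch_2$. From a state of $\ch_1$, with probability $\mu_{12}$ the next state is drawn from the steady-state law of $\ch_2$. Otherwise the chain takes an ordinary step of $\ch_1$. The rule for states of $\ch_2$ is symmetric, with probability $\mu_{21}$.

\begin{ex}
\label{ex:onoff}
Take the inputs and outputs to be the integers modulo $q$. Let $\ch$ have a state $\mathsf{G}$, in which the output equals the input, and a state $\mathsf{B}$, in which the output is uniform and independent of the input. For $\theta,\epsilon\in(0,1)$, put
\begin{displaymath}
\mathbf{P}=(1-\epsilon)\begin{bmatrix}1&0\\0&1\end{bmatrix}
+\epsilon\begin{bmatrix}\theta&1-\theta\\ \theta&1-\theta\end{bmatrix}.
\end{displaymath}
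For $q=2$ this is a Gilbert--Elliott channel with inversion probabilities $0$ and $1/2$. Let $\ch^*$ have a single state $\mathsf{B}^*$ that behaves like $\mathsf{B}$. For $\kappa,\mu\in(0,1)$, set
\begin{displaymath}
\ch'=\ch\mop\ch^*,\quad \mu_{12}=(1-\kappa)\mu,\quad \mu_{21}=\kappa\mu.
\end{displaymath}
In $\ch'$, the steady-state probabilities of $\mathsf{G}$, $\mathsf{B}$ and $\mathsf{B}^*$ are $\kappa\theta$, $\kappa(1-\theta)$ and $1-\kappa$.
\end{ex}

\subsection{Broken-chain degraded families}

We use the family $\Dc$ of \cite{eck} in the following explicit form. A Markov channel $\ch'$ belongs to $\Dc$ if, for every $n$, its input-output law can be produced in three steps:
\begin{itemize}
\item A random variable $\bU$, independent of the input, selects a partition of $\{1,\ldots,n\}$ into intervals.
\item Given $\bU$, the inputs on these intervals pass through independent steady-state copies of $\ch$, producing $\bZ$.
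\item The output is a possibly randomized function of $(\bZ,\bU)$.
\end{itemize}
The last step allows additional noise, such as concatenation with an independent binary symmetric channel.

If $\ch^*\in\Dc$, then $\ch\mop\ch^*\in\Dc$ \cite[Lemma 2]{eck}, since the jump times can be included in $\bU$. In Example \ref{ex:onoff}, adding independent uniform noise to the output of $\ch$ gives the law of $\ch^*$. Thus $\ch^*$ and $\ch'$ both belong to $\Dc$.

A small reversal is already visible at $n=2$. In Example \ref{ex:onoff}, take $q=2$ and $\theta=1/2$, let $\epsilon\rightarrow0$, and send one uniform bit twice. The channel $\ch$ conveys about $0.26$ bit. If the chain is restarted between the two letters, it conveys about $0.33$ bit.

\section{Main result}
\label{sec:result}

\subsection{Definitions and notation}

As in \cite{eck}, $I[\ch](\bX;\bY)$ is the mutual information across $\ch$ for an input $\bX=\bX_1^n$. The {\em total correlation} of the input is
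\begin{displaymath}
\Delta(\bX)=\sum_{t=1}^n H(X_t)-H(\bX).
\end{displaymath}
For a stationary input with entropy rate $h$, the corresponding rates are
\begin{align*}
I[\ch](X;Y)&=\lim_{n\rightarrow\infty}\frac1n I[\ch](\bX_1^n;\bY_1^n),\\
\Delta(X)&=H(X_1)-h.
\end{align*}
The limit exists by Lemma \ref{lem:markov} below. We call
\begin{displaymath}
\bigl(I[\ch](X;Y),\;I[\ch'](X;Y),\;\Delta(X)\bigr)
\end{displaymath}
an {\em attainable triple} if $\ch'\in\Dc$ and the same stationary input is used on both channels.

\subsection{Result}

The first theorem bounds every reversal of the ordering.

\begin{theorem}
\label{thm:bound}
Let $\ch$ be a Markov channel, let $\ch'\in\Dc$, and let $\bX$ have any distribution on $\mathcal{X}^n$. Put $\alpha=\frac1nI[\ch](\bX;\bY)$, $\beta=\frac1nI[\ch'](\bX;\bY)$ and $\Delta=\frac1n\Delta(\bX)$. Then
\begin{equation}
\label{eqn:main}
\beta^2\leq\alpha(\beta+\Delta).
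\end{equation}
In particular,
\begin{equation}
\label{eqn:cor}
\beta\leq\sqrt{\alpha\log q}\quad\mbox{and}\quad\beta-\alpha\leq\tfrac14\log q.
\end{equation}
These inequalities also hold for every attainable triple $(\alpha,\beta,\Delta)$.
\end{theorem}

The second theorem shows that the bound cannot be improved.

\begin{theorem}
\label{thm:region}
For each $q\geq2$, the closure of the set of attainable triples is the set $\mathcal{R}_q$ of all nonnegative $(\alpha,\beta,\Delta)$ with
\begin{displaymath}
\max(\alpha,\beta)+\Delta\leq\log q,\qquad\beta^2\leq\alpha(\beta+\Delta).
\end{displaymath}
The closure is unchanged if $\ch$ and $\ch'$ are restricted to the channels of Example \ref{ex:onoff}, and the inputs to stationary Markov chains of finite (but unrestricted) order.
\end{theorem}

The proofs use three lemmas. The first does not involve Markov chains.

\begin{lemma}
\label{lem:quadratic}
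Let $\bX=(X_1,\ldots,X_m)$ take finitely many values, and let $W_1,\ldots,W_m$ be channels. Suppose that, given $\bX=\mathbf{x}$, both $Y_j$ and $Z_j$ have law $W_j(\cdot\mid x_j)$ for every $j$. Suppose also that $Z_1,\ldots,Z_m$ are conditionally independent given $\bX$. Then
\begin{displaymath}
I(\bX;\bZ)^2\leq I(\bX;\bY)\bigl(I(\bX;\bZ)+\Delta(\bX)\bigr).
\end{displaymath}
\end{lemma}

Nothing is assumed about the dependence among the $Y_j$. The lemma thus limits how much information can be destroyed by correlating the noise on parallel channels. It is proved in Appendix \ref{apx:quadratic}.

The second lemma supplies the examples, and is proved in Appendix \ref{apx:construction}.

\begin{lemma}
\label{lem:construction}
Let $0<h\leq h_1\leq\log q$ and $\theta,\kappa\in(0,1)$. Then
\begin{equation}
\label{eqn:triple}
\bigl(\theta h,\;\min(h,\kappa\theta h_1),\;h_1-h\bigr)
\end{equation}
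is a limit of triples attained by the channels of Example \ref{ex:onoff}.
\end{lemma}

The third lemma is a standard approximation, whose short proof is included in Appendix \ref{apx:markov}.

\begin{lemma}
\label{lem:markov}
For a Markov channel and a stationary input, the rate $I[\ch](X;Y)$ exists. Replace the input by the stationary order-$k$ Markov chain with the same law of $\bX_1^{k+1}$. Then the information rate and $\Delta(X)$ converge to their original values as $k\rightarrow\infty$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:bound}]
Let $r$ be the larger root of $t^2=\alpha(t+\Delta)$. The other root is at most zero, so a number $t\geq0$ satisfies $t^2\leq\alpha(t+\Delta)$ exactly when $t\leq r$.

Fix a value $\mathbf{u}$ of $\bU$. Regard the input on each interval of the partition as one letter, and let $W_j$ be the channel $\ch$ used on the $j$th interval. By the observation following (\ref{eqn:model}), the output of the unbroken channel $\ch$ and the vector $\bZ$ satisfy the hypotheses of Lemma \ref{lem:quadratic}. Grouping letters does not increase total correlation, so
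\begin{displaymath}
\tfrac1n I(\bX;\bZ\mid\bU=\mathbf{u})\leq r.
\end{displaymath}
By data processing and the independence of $\bU$ and $\bX$,
\begin{displaymath}
n\beta\leq I(\bX;\bZ,\bU)=I(\bX;\bZ\mid\bU)\leq nr.
\end{displaymath}
This proves (\ref{eqn:main}).

Since $n\beta\leq H(\bX)$, we have $\beta+\Delta\leq\log q$, and hence $\beta^2\leq\alpha\log q$. It follows that
\begin{displaymath}
\beta-\alpha\leq\beta-\beta^2/\log q\leq\tfrac14\log q.
\end{displaymath}
For stationary inputs, let $n\rightarrow\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:region}]
In an attainable triple, $\alpha$ and $\beta$ are at most the entropy rate of the input, which is at most $\log q-\Delta$. By Theorem \ref{thm:bound}, the triple therefore lies in the closed set $\mathcal{R}_q$.

Conversely, let $\mathcal{C}$ be the closure of the set of triples attained by the channels of Example \ref{ex:onoff} with stationary finite-order Markov inputs. By Lemmas \ref{lem:construction} and \ref{lem:markov} and continuity, $\mathcal{C}$ contains (\ref{eqn:triple}) for all $0\leq h\leq h_1\leq\log q$ and all $\theta,\kappa\in[0,1]$.

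Given $(\alpha,\beta,\Delta)\in\mathcal{R}_q$, put $h=\max(\alpha,\beta)$ and $h_1=h+\Delta$. If $\alpha=0$, then $\beta=0$, and (\ref{eqn:triple}) is the given point. Otherwise put
\begin{displaymath}
\theta=\frac{\alpha}{h},\qquad\kappa=\frac{\beta h}{\alpha(h+\Delta)}.
\end{displaymath}
When $h=\beta$, the condition $\kappa\leq1$ is exactly (\ref{eqn:main}). When $h=\alpha$, it follows from $\beta\leq\alpha$. In both cases $\theta h=\alpha$ and $\kappa\theta h_1=\beta\leq h$, so (\ref{eqn:triple}) is again the given point.
\end{IEEEproof}

\subsection{Discussion}

The extreme cases have a simple interpretation.

\begin{ex}
Take $q=2$, $h_1=1$ and $h=\theta=R\in(0,1)$, and let $\kappa\rightarrow1$. The triple (\ref{eqn:triple}) tends to
\begin{displaymath}
(\alpha,\beta,\Delta)=(R^2,\,R,\,1-R).
\end{displaymath}
The input is an erasure code of rate $R$. The slow channel $\ch$ delivers a fraction $R$ of the codewords in full and loses the others. The degraded channel delivers about a fraction $R$ of each codeword, which carries almost all of its information. Thus the square root in (\ref{eqn:cor}) is sharp at every rate, the gap approaches $1/4$ bit at $R=1/2$, and the ratio $\beta/\alpha$ is unbounded.
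\end{ex}

The iid assumption is motivated in \cite{eck} partly by codes whose codewords resemble iid sequences. Resemblance in a bounded number of coordinates is not enough. For every $K$, there is a stationary binary input in which any $K$ letters are exactly independent and uniform, and for which the ordering fails by as close to $1/4$ bit as desired (see the end of Appendix \ref{apx:construction}).

Theorem \ref{thm:bound} does give a guarantee for actual codes. Suppose that a sequence of binary codes of rate $R$ has vanishing error probability on some member of $\Dc$, such as the ideally interleaved version of $\ch$. By Fano's inequality and (\ref{eqn:cor}), a uniformly chosen codeword then carries at least $R^2-o(1)$ bits per letter across $\ch$. Also, the theorem covers all of $\Dc$, so the reversal cannot accumulate beyond (\ref{eqn:cor}) under repeated mixing.

Our results compare two channels under a common input, and they require the states to be independent of that input. The orders of the Markov inputs in Theorem \ref{thm:region} grow without bound. We have not determined the largest reversal for inputs of a fixed order.

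\appendix

\subsection{Proof of Lemma \ref{lem:quadratic}}
\label{apx:quadratic}

Call a finite-valued random variable $V$ a {\em description} if it is conditionally independent of $(\bY,\bZ)$ given $\bX$. The probability space may be enlarged to carry it. A {\em refinement} of $V$ is a description of which $V$ is a function. For any description, the law of $Y_j$ given $(V,\bX)$ is $W_j(\cdot\mid X_j)$. Hence
\begin{equation}
\label{eqn:local}
\mbox{given $(V,X_j)$, $Y_j$ has law $W_j(\cdot\mid X_j)$,}
\end{equation}
and the same is true of $Z_j$. All the informations below are finite.

For $\lambda,\delta>0$, say that $V$ is {\em $(\lambda,\delta)$-stable} if
\begin{displaymath}
I(V';Y_j\mid V)\leq\lambda I(V';X_j\mid V)+\delta
\end{displaymath}
for every refinement $V'$ of $V$ and every $j$. By (\ref{eqn:local}) and data processing, a constant is $(1,\delta)$-stable.

\medskip
\noindent{\em Step 1: stable refinements.}
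We claim that, for all $\lambda,\delta>0$, every description $V$ has a $(\lambda,\delta)$-stable refinement $V'$ such that
\begin{equation}
\label{eqn:efficient}
I(V';\bY\mid V)\geq\lambda I(V';\bX\mid V).
\end{equation}

The functional $\phi(V')=I(V';\bY)-\lambda I(V';\bX)$ is at most $H(\bX)$. Choose a refinement $V'$ of $V$ such that $\phi(V')\geq\phi(V)$ and $\phi(V')$ is within $\delta$ of the supremum over all refinements of $V$. By the chain rule, the first condition is (\ref{eqn:efficient}).

To check stability, fix $j$ and a refinement $V''$ of $V'$. Using fresh randomness, draw $T$ from the conditional law of $V''$ given $(V',X_j)$. Then $(V',T)$ is a refinement of $V$, so
\begin{multline*}
I(T;\bY\mid V')-\lambda I(T;\bX\mid V')\\
=\phi(V',T)-\phi(V')\leq\delta.
\end{multline*}
By construction, $I(T;\bX\mid V')=I(T;X_j\mid V')$. Moreover, $(V',T,X_j,Y_j)$ and $(V',V'',X_j,Y_j)$ have the same law: the first three components agree in law by construction, and (\ref{eqn:local}) determines the conditional law of the fourth. Therefore
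\begin{align*}
I(V'';Y_j\mid V')&=I(T;Y_j\mid V')\leq I(T;\bY\mid V')\\
&\leq\lambda I(T;X_j\mid V')+\delta\\
&=\lambda I(V'';X_j\mid V')+\delta,
\end{align*}
which proves the claim.

\medskip
\noindent{\em Step 2: a chain of refinements.}
Fix $s\in(0,1)$, an integer $M\geq1$, and $\delta>0$. Let $\rho=s^{2/M}$ and $\lambda_k=\rho^k$, so that $\lambda_0=1$ and $\lambda_M=s^2$. Let $V_0$ be constant. For $k=1,\ldots,M$, obtain $V_k$ from $V_{k-1}$ by Step 1 with $\lambda=\lambda_k$. Then $V_k$ is $(\lambda_k,\delta)$-stable for $0\leq k\leq M$. Define
\begin{align*}
\alpha_k&=I(\bX;\bY\mid V_k),\qquad\beta_k=I(\bX;\bZ\mid V_k),\\
a_k&=\sum_{j=1}^m I(X_j;Y_j\mid V_k),\\
\Delta_k&=\sum_{j=1}^m H(X_j\mid V_k)-H(\bX\mid V_k),\\
\Psi_k&=\Delta_k-(a_k-\beta_k)/\lambda_k.
\end{align*}
The channel from $\bX$ to $\bZ$ is a product channel, and $(V_k,X_j,Z_j)$ has the same law as $(V_k,X_j,Y_j)$. Hence
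\begin{equation}
\label{eqn:product}
\beta_k\leq a_k.
\end{equation}

For $1\leq k\leq M$, put
\begin{align*}
f_k&=I(V_k;\bX\mid V_{k-1}),\\
d_k&=\beta_{k-1}-\beta_k=I(V_k;\bZ\mid V_{k-1}).
\end{align*}
Data processing gives $0\leq d_k\leq f_k$. By (\ref{eqn:efficient}),
\begin{equation}
\label{eqn:alphastep}
\alpha_{k-1}-\alpha_k=I(V_k;\bY\mid V_{k-1})\geq\rho\lambda_{k-1}f_k.
\end{equation}
By (\ref{eqn:local}) and the stability of $V_{k-1}$,
\begin{align}
a_{k-1}-a_k&=\sum_j I(V_k;Y_j\mid V_{k-1})\nonumber\\
&\leq\lambda_{k-1}\sum_j I(V_k;X_j\mid V_{k-1})+m\delta\nonumber\\
&=\lambda_{k-1}(f_k+\Delta_{k-1}-\Delta_k)+m\delta.
\label{eqn:astep}
\end{align}

Write $\lambda=\lambda_{k-1}$. Using (\ref{eqn:product}) with $\lambda_k\leq\lambda$, and then (\ref{eqn:astep}), we obtain
\begin{align*}
\Psi_{k-1}-\Psi_k&\geq\Delta_{k-1}-\Delta_k-\frac{a_{k-1}-a_k-d_k}{\lambda}\\
&\geq\frac{d_k}{\lambda}-f_k-\frac{m\delta}{\lambda}.
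\end{align*}
Now combine this with (\ref{eqn:alphastep}). Since $\lambda\geq s^2$, $f_k\geq d_k\geq0$ and $\lambda+s^2/\lambda\geq2s$,
\begin{align}
&\rho^{-1}(\alpha_{k-1}-\alpha_k)+s^2(\Psi_{k-1}-\Psi_k)\nonumber\\
&\qquad\geq(\lambda-s^2)f_k+\frac{s^2}{\lambda}d_k-m\delta\nonumber\\
&\qquad\geq(2s-s^2)(\beta_{k-1}-\beta_k)-m\delta.
\label{eqn:step}
\end{align}

\medskip
\noindent{\em Step 3: the last level.}
The pair $(V_M,\bX_1^{j-1})$ is a refinement of $V_M$. The chain rule, (\ref{eqn:local}) and the stability of $V_M$ give
\begin{align*}
\alpha_M&\geq\sum_j I(X_j;Y_j\mid V_M,\bX_1^{j-1})\\
&=a_M-\sum_j I(\bX_1^{j-1};Y_j\mid V_M)\\
&\geq a_M-s^2\sum_j I(\bX_1^{j-1};X_j\mid V_M)-m\delta\\
&=a_M-s^2\Delta_M-m\delta\\
&=\beta_M-s^2\Psi_M-m\delta.
\end{align*}
Because $\rho\leq1$ and $2s-s^2\leq1$, it follows that
\begin{equation}
\label{eqn:last}
\rho^{-1}\alpha_M+s^2\Psi_M\geq(2s-s^2)\beta_M-m\delta.
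\end{equation}

\medskip
\noindent{\em Step 4: summation.}
Add (\ref{eqn:step}) for $k=1,\ldots,M$ to (\ref{eqn:last}). The sums telescope, and $\Psi_0\leq\Delta_0$ by (\ref{eqn:product}), so
\begin{displaymath}
\rho^{-1}\alpha_0+s^2\Delta_0\geq(2s-s^2)\beta_0-(M+1)m\delta.
\end{displaymath}
The quantities $\alpha_0=I(\bX;\bY)$, $\beta_0=I(\bX;\bZ)$ and $\Delta_0=\Delta(\bX)$ do not depend on $s$, $M$ or $\delta$. Let $\delta\rightarrow0$ and then $M\rightarrow\infty$, so that $\rho\rightarrow1$. This gives
\begin{displaymath}
\alpha_0\geq2s\beta_0-s^2(\beta_0+\Delta_0)
\end{displaymath}
for all $s\in(0,1)$, and by continuity for $s=1$. If $\beta_0=0$ the lemma is trivial. Otherwise it follows on taking $s=\beta_0/(\beta_0+\Delta_0)$.

\subsection{Proof of Lemma \ref{lem:construction}}
\label{apx:construction}

The construction is indexed by an integer $\ell$, and $o(1)$ refers to $\ell\rightarrow\infty$. The input is a concatenated code \cite{for66} with a Reed--Solomon outer code \cite{ree60}.

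\medskip
\noindent{\em The input.}
Choose distributions $p_\ell$ on $\mathcal{X}$ whose probabilities are multiples of $1/\ell$ and whose entropies tend to $h_1$. There are $2^{\ell(h_1+o(1))}$ words of length $\ell$ with composition $p_\ell$. Let $2^w$ be the largest power of two not exceeding this number, so that $w/\ell\rightarrow h_1$. Fix an injection from $\mathrm{GF}(2^w)$ into these words.

Put $N=\ell^2$ and $K=\lceil Nh/h_1\rceil$. For large $\ell$ we have $K\leq N\leq2^w$. Evaluate a uniformly random polynomial of degree less than $K$ at $N$ distinct points of $\mathrm{GF}(2^w)$. By interpolation, any $r$ of these values have joint entropy $w\min(r,K)$. Replacing each value by its word gives a {\em frame} $\mathbf{F}$ of length $L=\ell^3$.

The input consists of independent frames, concatenated and then shifted by an independent offset $\tau$ that is uniform on $\{0,\ldots,L-1\}$. It is stationary, with marginal law $p_\ell$ and entropy rate $wK/L\rightarrow h$. Therefore $\Delta(X)\rightarrow h_1-h$.

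\medskip
\noindent{\em Reduction to one frame.}
Use the channels of Example \ref{ex:onoff} with $\epsilon=\ell^{-4}$ and $\mu=\ell^{-2}$. Each has at most three states and changes state with probability at most $2\ell^{-2}$ per step, so its state sequence has entropy rate $o(1)$. Conditioning on $(\bS,\tau)$ changes $I(\bX;\bY)$ by at most $H(\bS,\tau)$, and so changes the information rate by $o(1)$.

Given $(\bS,\tau)$, the output reveals precisely the letters sent in state $\mathsf{G}$. The frames are independent and the state chain is stationary. Hence the information rate of either channel is $J+o(1)$, where
\begin{displaymath}
J=\frac1L\sum_{A\subseteq\{1,\ldots,L\}}\Pr(\mathcal{G}=A)\,H(\mathbf{F}_A).
\end{displaymath}
Here $\mathcal{G}=\{t\leq L:S_t=\mathsf{G}\}$, and $\mathbf{F}_A$ is the restriction of the frame to the positions in $A$.

\medskip
\noindent{\em The channel $\ch$.}
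The state is constant throughout a frame with probability at least $1-L\epsilon=1-1/\ell$. Thus $\mathcal{G}$ is the whole frame with probability $\theta+o(1)$, and is empty with probability $1-\theta+o(1)$. It follows that $J\rightarrow\theta h$.

\medskip
\noindent{\em The channel $\ch'$.}
From every state, the next state is $\mathsf{B}^*$ with probability at least $\gamma=(1-\kappa)\ell^{-2}$. Two copies of the chain, from any initial states, can therefore be coupled to agree after $d$ steps except with probability $(1-\gamma)^d$. So the indicators of $\mathsf{G}$ at times $d$ apart have covariance at most $(1-\gamma)^d$. Consequently $|\mathcal{G}|/L$ has mean $\kappa\theta$ and variance at most
\begin{displaymath}
\frac{2}{\gamma L}=\frac{2}{(1-\kappa)\ell}\rightarrow0.
\end{displaymath}

For a set $A$ of positions, let $r_-(A)$ count the words of the frame that lie inside $A$, and let $r_+(A)$ count those that meet $A$. Then $r_-(A)\leq|A|/\ell\leq r_+(A)$, and
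\begin{displaymath}
w\min(r_-(A),K)\leq H(\mathbf{F}_A)\leq w\min(r_+(A),K).
\end{displaymath}
A word that meets $\mathcal{G}$ without lying inside it contains a change of state. The mean of $r_+(\mathcal{G})-r_-(\mathcal{G})$ is therefore at most $2N/\ell$. Hence both $r_-(\mathcal{G})/N$ and $r_+(\mathcal{G})/N$ tend to $\kappa\theta$ in probability. By bounded convergence,
\begin{displaymath}
J\rightarrow h_1\min(\kappa\theta,h/h_1)=\min(\kappa\theta h_1,h),
\end{displaymath}
which proves the lemma.

\medskip
When $q=2$ and $h_1=1$, we may instead take $w=\ell$ and use all binary words of length $\ell$. The marginal law is then uniform, and the proof is otherwise unchanged. Given $\tau$, any $K$ letters meet at most $K$ words in each frame, so they are independent and uniform. Since $K\rightarrow\infty$, this gives the $K$-wise independent inputs mentioned in the Discussion.

\subsection{Proof of Lemma \ref{lem:markov}}
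\label{apx:markov}

Write $I_k=I[\ch](\bX_1^k;\bY_1^k)$, and let $h$ be the entropy rate of the input. Divide $rk$ channel uses into $r$ blocks of length $k$. Subadditivity of conditional entropy gives
\begin{displaymath}
I_{rk}\geq rkh-rH(\bX_1^k\mid\bY_1^k).
\end{displaymath}
The states $S_1,S_{k+1},\ldots,S_{rk+1}$ are independent of the input. Given these states, the blocks pass through independent channels, each determined by its two boundary states. Hence
\begin{displaymath}
I_{rk}\leq rI(\bX_1^k;\bY_1^k\mid S_1,S_{k+1})\leq r(I_k+2\log|\mathcal{S}|).
\end{displaymath}
Since $I_n$ is nondecreasing, every limit point of $I_n/n$ lies in
\begin{displaymath}
\left[\frac{I_k}{k}-\Bigl(\frac{H(\bX_1^k)}{k}-h\Bigr),\;\frac{I_k}{k}+\frac{2\log|\mathcal{S}|}{k}\right].
\end{displaymath}
The length of this interval tends to zero as $k\rightarrow\infty$, so the rate exists.

The order-$k$ Markov input has the same values of $I_k$, $H(\bX_1^k)$ and $H(X_1)$. Its entropy rate is $H(X_{k+1}\mid\bX_1^k)$, which is at least $h$ and tends to $h$. Its information rate therefore lies in the same interval, and both convergence statements follow.

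\end{document}
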